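# Hardness theorems for fixed point problems in uniformly convex and uniformly smooth spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a $d$-dimensional uniformly convex and uniformly smooth space, cutting planes find an $\varepsilon$-fixed point of a relatively weak nonexpansive self-mapping of a convex body in $O(d\log(1/\varepsilon))$ steps. We show that no comparable deterministic method exists when the Lyapunov functional in the definition is replaced by the norm. Suppose that the mapping, the norm and the generalized $f$-projections are black boxes, and that all calls to them are counted. Then every deterministic algorithm for quasi-contractions of the cube needs $2^{\Omega(d)}$ calls at accuracy $2^{-O(d^2)}$, and $\varepsilon^{-c}$ calls in dimension $O(\log^2(1/\varepsilon))$. This holds even for norms that are $C^2$-close to the Euclidean norm. For genuine contractions we prove a reduction. For each fixed rational $1<r<2$, the fixed point problem for maximum-norm contractions, and hence for simple stochastic games, reduces in polynomial time to the same problem in explicit norms whose moduli of convexity and smoothness have power types $2$ and $r$, with constants independent of the dimension.

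*Mathematics Subject Classification.* 47H09, 47H10, 47J25, 68Q17.

*Key words and phrases.* Relatively weak nonexpansive mappings, quasi-contractions, generalized $f$-projection, generalized variational inequalities, oracle complexity.

## 1. Introduction

Let $B$ be a uniformly convex and uniformly smooth Banach space with duality mapping $J$, and let $K\subset B$ be closed and convex. Alber's functional [1] is

$$V_2(x,y)=\|x\|^2-2\langle Jx,y\rangle+\|y\|^2 .$$

In a Hilbert space it equals $\|x-y\|^2$. Outside Hilbert space there are therefore two ways to say that $S:K\to K$ moves no point away from a fixed point $z$:

$$V_2(Sx,z)\le V_2(x,z),\qquad x\in K, \tag{1.1}$$

$$\|Sx-z\|\le\|x-z\|,\qquad x\in K. \tag{1.2}$$

Inequality (1.1) at all fixed points, together with a closedness condition, defines the relatively weak nonexpansive mappings. Inequality (1.2) defines the quasi-nonexpansive mappings, and every nonexpansive mapping satisfies it.

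Continuing work of Wu and Huang [16] and of Fan, Liu and Li [8], Liu [12] studied the generalized variational inequality

$$\text{find }x\in K,\ u\in Tx\ \text{ with }\ \langle u,y-x\rangle+f(y)-f(x)\ge0\quad\text{for all }y\in K. \tag{1.3}$$

The hypotheses of [12] make the generalized $f$-projection step $x\mapsto\pi_K^f(Jx-\rho u)$ satisfy (1.1) at every solution $z$. For fixed $x$, the points $z$ satisfying (1.1) form a half-space. By intersecting these half-spaces, Liu obtained strong convergence to a solution of (1.3) that is also fixed by a given relatively weak nonexpansive mapping. In finite dimension the same half-spaces give a fast algorithm, whatever the norm (Lemma 2.1).

With (1.2), the corresponding sets are not convex. Recent results suggest that this might be only a technical obstacle. Polynomial time was long known for the Euclidean norm [14]. Haslebacher, Lill, Schnider and Weber [10] showed that polynomially many evaluations suffice for contractions in every $\ell_p^d$, by cuts that compare distances to the fixed point. Daskalakis, Farina and Zhang [5] obtained polynomial time for even $p$. The following was then proved in [17]; see also [18] for $p=1$.

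**Theorem A.** ([17]) *Fix $1\le p<\infty$. An $\varepsilon$-fixed point of an $\ell_p$-nonexpansive self-mapping of $[0,1]^d$ can be found deterministically in time polynomial in $d$ and $\log(1/\varepsilon)$.*

For the maximum norm, the fastest method we know of is the quasi-polynomial algorithm of Soleymani and Farina [15].

Our purpose is to examine whether such algorithms can have the generality of Liu's theorem, that is, whether they can rest on uniform convexity and uniform smoothness alone. We prove two results.

1. Under (1.2), even with a factor $1-\varepsilon$ on the right, every deterministic black-box algorithm needs exponentially many calls (Theorem 3.1). The algorithm may compute generalized $f$-projections onto arbitrary convex sets at unit cost. The norms used are so nearly Euclidean that $V_2(x,y)$ and $\|x-y\|^2$ agree up to a factor as close to $1$ as we please.

2. For genuine contractions, explicit norms with the same power types as $\ell_r$, $1<r<2$, are at least as hard as the maximum norm (Theorem 3.3). Extending Theorem A to them would solve simple stochastic games in polynomial time.

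The first result concerns deterministic algorithms only, counts calls to the norm, and uses mappings that need not be nonexpansive. The second is a reduction and not an unconditional lower bound.

The closest hardness results that we know are the exponential bound of Hirsch, Papadimitriou and Vavasis [11] for Lipschitz mappings, where nothing like (1.2) is assumed, and the CLS-completeness theorem of Daskalakis, Tzamos and Zampetakis [6], where the metric need not come from a norm. We use a resisting oracle in the sense of Nemirovsky and Yudin [13]. Its nested searches resemble those in the lower bound for Tarski fixed points in [7]. The additional ingredient is Lemma 2.4, which places the resulting function inside a norm.

## 2. Preliminaries

We write $|\cdot|$ for the Euclidean norm and identify $\mathbb R^d$ with its dual through the standard inner product. The moduli of convexity and smoothness of a norm are denoted by $\delta(t)$ and $\varrho(t)$. A point $x$ is an *$\varepsilon$-fixed point* of $S$ if $\|x-Sx\|\le\varepsilon$. Throughout, $0<\kappa\le1/16$.

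**Definition 1.** A norm on $\mathbb R^d$ is *$\kappa$-Euclidean* if $h=\frac12\|\cdot\|^2$ is $C^\infty$ away from $0$ and all eigenvalues of its Hessian lie in $[1-\kappa,1+\kappa]$.

For such a norm, $J=\nabla h$ is $(1+\kappa)$-Lipschitz with respect to $|\cdot|$. Both $V_2(x,y)$ and $\|x-y\|^2$ lie between $(1-\kappa)|x-y|^2$ and $(1+\kappa)|x-y|^2$. Both moduli have power type $2$, with absolute constants.

**Definition 2.** A *deterministic black-box algorithm* is given $d$, $K$ and $\varepsilon$. It may perform arbitrary computations between calls, and each call is of one of three kinds.

(i) It submits $x\in K$ and receives $Sx$.

(ii) It submits $y\in\mathbb R^d$ and receives $\|y\|$ and $Jy$.

(iii) It submits $\phi\in\mathbb R^d$ and a proper, convex, lower semi-continuous function $f$, and receives the minimizer $y$ of $\|y\|^2-2\langle\phi,y\rangle+2f(y)$.

Each call, and the output point in $K$, is a function of the input and the earlier replies.

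Since $f$ may take the value $+\infty$, calls of kind (iii) include $J^{-1}$ and the metric, generalized and generalized $f$-projections onto any closed convex set. The reply $y$ is characterized by $\phi-Jy\in\partial f(y)$.

The first lemma is the standard centre-of-gravity argument. We include it for comparison.

**Lemma 2.1.** *Let $\mathbb R^d$ carry a smooth, strictly convex norm, and let $K$ be a convex body on which $\|x\|\le D$. Suppose that $S_1,S_2:K\to K$ satisfy (1.1) with a common $z\in K$. For $0<\varepsilon\le D$, a point $x$ with $V_2(S_ix,x)\le\varepsilon^2$ for $i=1,2$ can be found in at most $1+3d\ln(8D^2/\varepsilon^2)$ steps. Each step evaluates $S_1$, $S_2$ and $J$ a bounded number of times.*

*Proof.* Start with $C=K$, and let $x$ be the centroid of $C$. If $y=S_ix$ has $V_2(y,x)>\varepsilon^2$ for some $i$, replace $C$ by $\{w\in C:\langle Jx-Jy,x-w\rangle\ge0\}$ and repeat. By (1.1),

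$$2\langle Jx-Jy,x-z\rangle=V_2(x,z)-V_2(y,z)+V_2(y,x)>\varepsilon^2 .$$

Hence $z+t(K-z)$ is never cut, where $t=\varepsilon^2/(8D^2)$. Each cut multiplies the volume by at most $1-1/e$ [9], and the bound follows. □

By [12, (3.12)], the lemma applies to Liu's problem with $S_1=S$ and $S_2x=\pi_K^f(Jx-\rho u)$, for any choice of $u\in Tx$.

**Lemma 2.2.** *For $q\ge2$, $1<s\le2$ and $x,y\in\ell_q^d$,*

$$\tfrac12\big(\|x+y\|_q^s+\|x-y\|_q^s\big)-\|x\|_q^s\le(q-1)\|y\|_q^s .$$

*Proof.* The case $s=2$ is in [3]. The general case follows from the concavity and subadditivity of $t\mapsto t^{s/2}$. □

The next lemma constructs an opponent that can be questioned exponentially many times before it has to commit to a nearly quadratic function.

**Lemma 2.3.** *There is $\sigma=\sigma(\kappa)\in(0,1/8]$ with the following property. Let $m,n\ge1$ and $b\ge2$ be integers, and put*

$$N=2b^m,\qquad\theta=\tfrac1{16}N^{-1/n},\qquad\gamma=(\sigma^2\theta^b)^m .$$

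*There is a rule that receives at most $b^m$ points $x^1,x^2,\ldots\in\mathbb R^{mn}$, one at a time, and replies at once to each with a unit vector $u^i$, so that the following hold.*

(a) *If $|x^i|\ge1/2$, then $u^i=x^i/|x^i|$.*

(b) *At the end there is a smooth function $\varphi$, supported in the open unit ball, with $|\varphi|\le1$ and*

$$|D^2\varphi(x)[e,e]|+\langle\nabla\varphi(x),e\rangle^2\le\tfrac\kappa2|e|^2\quad\text{for all }x,e, \tag{2.1}$$

$$\langle u^i,x^i+\nabla\varphi(x^i)\rangle\ge\gamma\quad\text{for all }i. \tag{2.2}$$

*Proof.* Put $\ell=\sigma\theta^b$, $\tau=\sigma\ell$, $N_0=0$ and $N_k=b(N_{k-1}+1)$. Then $b^m\le N_m\le N$. By induction on $k\le m$ we construct a rule on $(\mathbb R^n)^k$ that handles $N_k$ points and gives (a) and (b), with $\tau^k$ in place of $\gamma$. Shorter sequences are padded with zeros. Write $x=(x_1,x')$ with $x_1\in\mathbb R^n$. In this proof $C$ denotes absolute constants.

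**The rule.** We split the points into $b$ consecutive phases of length $N_{k-1}+1$. Phase $j$ uses a fresh copy of the rule for $k-1$ and a closed ball $E_j\subset\mathbb R^n$, with centre $c_j$ and radius $\ell_j=\sigma\theta^{j-1}$. We take $c_1=0$. Let $2E_j$ denote the concentric ball of twice the radius.

When the last point of phase $j$ arrives, and before replying to it, we choose $c_{j+1}$ with $|c_{j+1}-c_j|\le\ell_j/4$ so that $2E_{j+1}$ contains the first component of no point received so far. This is possible by volume, since $N(2\theta)^n<4^{-n}$. The ball $2E_{j+1}$ lies within distance $\ell_j/2$ of $c_j$.

The reply to a point $x$ of phase $j$ is as follows.

(i) If $|x|\ge1/2$, reply $x/|x|$.

(ii) If $|x|<1/2$, $x_1\in E_j$ and $x$ is not the last point of the phase, submit $x'/\tau$ to the $j$th copy. If it returns $u'$, reply $(0,u')$.

(iii) Otherwise reply $\big((x_1-c_i)/|x_1-c_i|,\,0\big)$. Here $i=j+1$ for the last point of the phase, and $i=j$ for the other points.

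In case (iii) we always have $x_1\notin E_i$. For $k=1$, case (ii) does not occur.

**The function.** Let $\omega$ be a smooth radial cutoff with values in $[0,1]$, equal to $1$ for $|x|\le1/2$ and supported in the open unit ball. Its first two derivatives are bounded independently of the dimension. Put

$$\xi_j(x_1)=\omega\Big(\frac{x_1-c_j}{2\ell_j}\Big),\qquad\chi_j=\xi_j-\xi_{j+1}\quad(1\le j\le b).$$

Then $\chi_j\ge0$ and $\sum_j\chi_j\le1$, and each point lies in the supports of at most two of the $\chi_j$. Also $|D^2\chi_j|\le C\ell^{-2}$. A nonnegative function satisfies $|\nabla\chi|^2\le2\chi\sup|D^2\chi|$, so

$$|\nabla\chi_j|\le C\ell^{-1}\sqrt{\chi_j}. \tag{2.3}$$

Let $\varphi_j$ be the function supplied by the $j$th copy, and let $c=c_{b+1}$. Define

$$\varphi(x)=-\langle c,x_1\rangle\,\omega(x)+\tau^2\sum_{j=1}^b\chi_j(x_1)\varphi_j(x'/\tau),$$

omitting the sum when $k=1$. We have $|c|\le\sigma$ and $|\varphi|\le1$. The sum is supported in $|x|\le3\sigma<1/2$.

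**Proof of (2.1).** For $|x|\ge1/2$, the left side is at most $C\sigma|e|^2$. For $|x|<1/2$, write $e=(e_1,e')$ and $a_j=\langle\nabla\varphi_j(x'/\tau),e'\rangle$. Then

$$D^2\varphi[e,e]=\sum_j\chi_jD^2\varphi_j[e',e']+2\tau\sum_j\langle\nabla\chi_j,e_1\rangle a_j+\tau^2\sum_j\varphi_jD^2\chi_j[e_1,e_1].$$

By (2.3) and $\tau/\ell=\sigma$, the last two sums together have absolute value at most $\frac12\sum_j\chi_ja_j^2+C\sigma^2|e_1|^2$. Similarly,

$$\langle\nabla\varphi,e\rangle^2\le2\tau^2\sum_j\chi_ja_j^2+C\sigma^2|e_1|^2 .$$

Since $2\tau^2\le1/2$, the left side of (2.1) is at most

$$\sum_j\chi_j\big(|D^2\varphi_j[e',e']|+a_j^2\big)+C\sigma^2|e_1|^2\le\tfrac\kappa2|e'|^2+C\sigma^2|e_1|^2 .$$

Thus (2.1) holds when $\sigma$ is small in terms of $\kappa$ alone.

**Proof of (2.2).** In case (i), the inner product is at least $\frac12-|\nabla\varphi|\ge\frac14\ge\tau^k$.

In case (ii), $x_1\in E_j\setminus2E_{j+1}$. Hence $\chi_j(x_1)=1$ and all other $\chi_i(x_1)$ vanish. The inner product equals

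$$\tau\langle u',x'/\tau+\nabla\varphi_j(x'/\tau)\rangle\ge\tau^k .$$

In case (iii), $|x_1-c_i|>\ell_i$ and $|c-c_i|\le\ell_i/2$. For small $\sigma$ the inner product is therefore at least

$$\ell_i/2-C\tau^2/\ell\ge\ell/4\ge\tau^k .$$

This completes the induction. □

The function $\frac12|x|^2+\varphi(x)$ is not homogeneous. We now use two extra coordinates to make it agree with a section of a squared norm wherever the algorithm has looked. The norm will also appear Euclidean at any prescribed finite set of points.

**Lemma 2.4.** *There is an absolute constant $C_1\ge2$ with the following property. Let $N\ge2$, $0<\gamma\le1$, and put*

$$\beta=\frac1{10N^2},\qquad R=\kappa(\beta\gamma)^{C_1}.$$

*Let $\mathcal A\subset[-1,1]^2$ and $\mathcal Y\subset\mathbb R^2\times\mathbb R^l$ have at most $N$ points each. Let $\varphi$ be a smooth function on $\mathbb R^l$, supported in the open unit ball, with $|\varphi|\le1$ and (2.1). Then there are a point $z=(\zeta,0)$ with $\zeta\in[-\frac12,\frac12]^2$ and a $\kappa$-Euclidean norm on $\mathbb R^2\times\mathbb R^l$ such that:*

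(a) *$|a-\zeta|\ge\beta$ for all $a\in\mathcal A$;*

(b) *$\|y\|=|y|$ and $Jy=y$ for all $y\in\mathcal Y$;*

(c) *for $a\in\mathcal A$ and $x\in\mathbb R^l$, the second component of $J((a,Rx)-z)$ is within Euclidean distance $R\gamma/2$ of $R(x+\nabla\varphi(x))$.*

*Proof.* Let $\mathcal Y'$ be the set of unit vectors in the directions of the nonzero first components of points of $\mathcal Y$. Consider the following lines in the plane:

- one line through each point of $\mathcal A$;
- the lines through two distinct points of $\mathcal A$;
- the lines $a+\mathbb Rv$ with $a\in\mathcal A$ and $v\in\mathcal Y'$.

There are at most $3N^2$ of them. The $\beta$-neighbourhood of each covers area at most $3\beta$ of $[-\frac12,\frac12]^2$. So some $\zeta$ in this square is at distance at least $\beta$ from all of them. This gives (a).

Put $e_a=(a-\zeta)/|a-\zeta|$, and note that $|a-\zeta|\le3$. For unit vectors in the plane, $|e\pm e'|\ge|\det(e,e')|$. Hence, for $a,a'\in\mathcal A$ and $v\in\mathcal Y'$,

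$$|e_a\pm e_{a'}|\ge\beta|a-a'|/9,\qquad|e_a\pm v|\ge\beta/3. \tag{2.4}$$

Moreover,

$$|e_a+e_{a'}|\ge\beta^2/9. \tag{2.5}$$

Indeed, this follows from (2.4) if $|a-a'|\ge\beta$. Otherwise the angle between $e_a$ and $e_{a'}$ is at most $\pi/3$.

By (2.4), the function $e_a\mapsto1/|a-\zeta|$ is well defined and $9\beta^{-3}$-Lipschitz. Extend it to the unit circle with the same Lipschitz constant and with values in $[1/3,1/\beta]$. Mollify it with uniform error at most $\gamma/12$, and extend the result to a positively $1$-homogeneous function $g$. Then

$$|g(a-\zeta)-1|\le\gamma/4,\qquad a\in\mathcal A. \tag{2.6}$$

Choose a smooth function $\chi$ on the circle, with values in $[0,1]$, equal to $1$ at every $e_a$ and supported within distance $\beta^2/20$ of these points. Extend it to be positively $0$-homogeneous. By (2.4) and (2.5), its support on the circle misses both its own negative and $\pm\mathcal Y'$. We can arrange that the first two derivatives of $g$ and $\chi$ on the circle are bounded by an absolute power of $1/(\beta\gamma)$.

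Define

$$P(a,x)=\chi(a)R^2g(a)^2\,\varphi\Big(\frac{x}{Rg(a)}\Big)\quad(a\ne0),\qquad P(0,x)=0,$$

$$h(w)=\tfrac12|w|^2+P(w)+P(-w).$$

The function $P$ vanishes unless $|x|\le R|a|/\beta$. So $h$ is even, $2$-homogeneous and smooth away from $0$. Near any nonzero point, at least one of $P(w)$ and $P(-w)$ vanishes identically.

It suffices to bound $D^2P$ when $|a|=1$. Its $xx$-block is $\chi D^2\varphi$, which has norm at most $\kappa/2$. Put $H(t,x)=R^2t^2\varphi(y)$, where $y=x/(Rt)$. Then

$$H_x=Rt\nabla\varphi,\qquad H_t=R^2t\,(2\varphi-\langle\nabla\varphi,y\rangle),\qquad H_{tx}=R(\nabla\varphi-D^2\varphi\,y),$$

$$H_{tt}=R^2\big(2\varphi-2\langle\nabla\varphi,y\rangle+D^2\varphi[y,y]\big).$$

We have $|y|\le1$ on the support. Since $P=\chi(a)H(g(a),x)$, the other blocks of $D^2P$ are bounded by $R$ times an absolute power of $1/(\beta\gamma)$. For large $C_1$ they contribute at most $\kappa/2$. Thus $\|w\|=\sqrt{2h(w)}$ is a $\kappa$-Euclidean norm.

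Both $P(w)$ and $P(-w)$ vanish near every nonzero point of $\mathcal Y$, which gives (b).

Finally, the component in (c) equals $R(x+t\nabla\varphi(x/t))$ with $t=g(a-\zeta)$. The derivative of $t\nabla\varphi(x/t)$ with respect to $t$ has norm at most $2$. So (c) follows from (2.6). □

## 3. Main results

**Theorem 3.1.** *There is a constant $C=C(\kappa)$ with the following property. Let $m,n\ge1$ and $b\ge2$ be integers, let $d=mn+2$ and $K=[-1,1]^d$, and suppose that*

$$\ln\frac1\varepsilon\ge C\Big(mb\Big(1+\frac{m\ln b}{n}\Big)+\ln d\Big). \tag{3.1}$$

*For every deterministic black-box algorithm there are a $\kappa$-Euclidean norm, a piecewise affine mapping $S:K\to K$ and a point $z\in K$ such that:*

(a) *$\|Sw-z\|\le(1-\varepsilon)\|w-z\|$ for all $w\in K$;*

(b) *$I-S$ is $\kappa$-Lipschitz;*

(c) *the algorithm does not return an $\varepsilon$-fixed point of $S$ in fewer than $\lfloor b^m/(d+1)\rfloor$ calls.*

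*Proof.* Take $N,\gamma$ from Lemma 2.3 and $\beta,R$ from Lemma 2.4. Put

$$\mu=\frac{R\gamma}2,\qquad\eta=\frac1{\lceil4\sqrt d/\mu\rceil},\qquad\lambda=\frac{\kappa\eta}{8d},\qquad\varepsilon_0=\frac{\lambda\mu}{32d}.$$

These numbers are fixed before the algorithm starts. They satisfy $\mu\le\beta^2/8$, $\lambda\le\mu/(16d)$ and $\lambda\le R/2$. The number $\varepsilon_0$ is at least an absolute power of $\kappa\beta\gamma/d$. Hence (3.1) gives $\varepsilon\le\varepsilon_0$ when $C$ is large.

Give $K$ the standard (Kuhn) triangulation of mesh $\eta$. Each simplex has Euclidean diameter $\Delta=\eta\sqrt d\le\mu/4$, and has an edge of length $\eta$ in each coordinate direction. Write points as $(a,x)\in\mathbb R^2\times\mathbb R^{mn}$.

**The replies.** We answer calls of kinds (ii) and (iii) as for the Euclidean norm. In each case we add the point $y$ of Definition 2 to a set $\mathcal Y$.

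When $Sw$ is requested, choose a simplex containing $w$. For each of its vertices $v=(a,x)$ that is not yet marked, submit $x/R$ to the rule of Lemma 2.3. If the reply is $u$, set $U(v)=(0,u)$ and mark $v$. Then return $w-\lambda U(w)$, where $U(w)$ is the affine interpolation of the values at the vertices.

Run the algorithm for fewer than $\lfloor b^m/(d+1)\rfloor$ calls. If it returns a point, treat that point as one more request for $S$. At most $b^m$ vertices are marked, so the rule is able to answer throughout.

**The instance.** Let $\varphi$ be given by Lemma 2.3, and let $\mathcal A$ be the set of first components of marked vertices. Lemma 2.4 supplies a norm and a point $z$. By part (b) of that lemma and the condition $\phi-Jy\in\partial f(y)$, all replies of kinds (ii) and (iii) are correct for this norm. By part (c) and (2.2),

$$\langle U(v),J(v-z)\rangle\ge\mu\quad\text{for every marked vertex }v. \tag{3.2}$$

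At unmarked vertices put $U(v)=v-z$. Extend $U$ affinely over each simplex, and define $S=I-\lambda U$. This mapping agrees with every reply of kind (i).

We check that $S(K)\subset K$. It is enough to consider vertices, and unmarked vertices are moved towards $z\in K$. Let $(a,x)$ be marked, with reply $u$. If $|x|\ge R/2$, Lemma 2.3(a) shows that $x-\lambda u$ lies on the segment $[0,x]$. Otherwise $|x-\lambda u|\le R\le1$. In both cases the image lies in $K$.

Since $|U|\le2\sqrt d$, each partial derivative of $U$ has length at most $4\sqrt d/\eta$. So $U$ is $(4d/\eta)$-Lipschitz for $|\cdot|$, and $(8d/\eta)$-Lipschitz for $\|\cdot\|$. This proves (b).

**Proof of (a).** If $w$ lies in a simplex without marked vertices, then $Sw-z=(1-\lambda)(w-z)$, and (a) holds.

Suppose that $w$ lies in a simplex with a marked vertex. Then $|w-z|\ge\beta-\Delta\ge\beta/2$. For a marked vertex $v$ of this simplex, (3.2) gives

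$$\langle U(v),J(w-z)\rangle\ge\mu-2\Delta\ge\mu/2 .$$

For an unmarked vertex, since $\Delta\le\beta/16$,

$$\langle v-z,J(w-z)\rangle\ge\tfrac12|w-z|^2-2\Delta|w-z|\ge\beta^2/16\ge\mu/2 .$$

Taking a convex combination, we obtain

$$\langle U(w),J(w-z)\rangle\ge\mu/2. \tag{3.3}$$

Let $h=\frac12\|\cdot\|^2$. Its Hessian is at most $2I$, and $h(w-z)\le4d$. Therefore

$$h(Sw-z)\le h(w-z)-\frac{\lambda\mu}2+4d\lambda^2\le h(w-z)-\frac{\lambda\mu}4\le(1-2\varepsilon_0)h(w-z).$$

This proves (a).

**Proof of (c).** A point $w$ returned by the algorithm lies in a simplex with marked vertices. By (3.3) and $\|w-z\|\le3\sqrt d$,

$$\|w-Sw\|=\lambda\|U(w)\|\ge\frac{\lambda\mu}{6\sqrt d}>\varepsilon_0\ge\varepsilon . \qquad\square$$

**Corollary 3.2.** *Fix $\kappa$. On the class of $\kappa$-Euclidean norms and self-mappings of $[-1,1]^d$ satisfying Theorem 3.1(a) and (b), every deterministic black-box algorithm needs, in the worst case:*

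(i) *at least $\lfloor2^{d-2}/(d+1)\rfloor$ calls, if $d\ge3$ and $\varepsilon\le2^{-C'd^2}$;*

(ii) *at least $\varepsilon^{-c}$ calls, for every sufficiently small $\varepsilon$ and a suitable $d=O(\log^2(1/\varepsilon))$;*

(iii) *at least $c_d\big(\log(1/\varepsilon)/\log\log(1/\varepsilon)\big)^{d-2}$ calls, for each fixed $d\ge3$ and all sufficiently small $\varepsilon$.*

*Here $C',c>0$ depend only on $\kappa$, and $c_d>0$ depends only on $\kappa$ and $d$.*

*Proof.* For (i), take $n=1$ and $b=2$. For (ii), take $b=2$ and let $m=n$ be the integer part of a small multiple of $\ln(1/\varepsilon)$. For (iii), take $n=1$ and the largest $b$ allowed by (3.1). □

**Remark 1.** For the same norms, Lemma 2.1 handles relatively weak nonexpansive mappings with $O(d\log(d/\varepsilon))$ calls. So the choice between (1.1) and (1.2) separates polynomial from exponential deterministic complexity.

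Part (ii) is sharp up to the value of the exponent. Under (1.2), the Mann iteration $w_{k+1}=\frac12(w_k+Sw_k)$ satisfies

$$h(w_{k+1}-z)\le h(w_k-z)-\tfrac{1-\kappa}8|w_k-Sw_k|^2 .$$

It therefore reaches an $\varepsilon$-fixed point in $O(d/\varepsilon^2)$ steps.

**Remark 2.** Put $T=I-S$ and $f=0$ in (1.3). Testing with $y=Sx$ shows that $z$ is the only solution, and that the gap $\max_{y\in K}\langle Tx,x-y\rangle$ is at least $|x-Sx|^2$. Also, by (a),

$$\langle Tx,J(x-z)\rangle\ge\varepsilon\|x-z\|^2 .$$

Theorem 3.1 is thus also a lower bound for variational inequalities that satisfy a Minty condition expressed through $J$. Under the ordinary Minty condition $\langle Tx,x-z\rangle\ge0$, Lipschitz problems can be solved in polynomial time [2].

We turn to genuine contractions. A maximum-norm contraction is a contraction in $\ell_q$ for very large $q$, but the moduli of $\ell_q$ degenerate as $q$ grows. We avoid this by giving the coordinates very different sizes and very different step lengths, as in singular perturbation theory.

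For parameters $s$, $q$, $\nu$ and $\theta$, define a norm on $\mathbb R^d$ by

$$\|w\|^s=\Phi(w)=|w|^s+\theta\sum_{k=1}^dM_k(w)^s,\qquad M_k(w)=\Big(\sum_{j\le k}|\nu^{k-j}w_j|^q\Big)^{1/q}. \tag{3.4}$$

Put $W=\operatorname{diag}(\nu,\nu^2,\ldots,\nu^d)$ and $Q=W[0,1]^d$. Let $P_Q$ denote coordinatewise truncation to the box $Q$.

**Theorem 3.3.** *Fix rational numbers $1<r<s<2$ and $\kappa$. Given $d\ge2$ and a rational $\alpha\in(0,1)$, one can compute, in time polynomial in $d$ and the length of $\alpha$, positive rationals $q,\nu,\theta,\tau$ and a rational diagonal matrix $L$ with the following properties.*

(a) *The norm (3.4) satisfies*

$$|w|\le\|w\|\le(1+\kappa)|w|,\qquad\delta(t)\ge\frac{r-1}{10}\,t^2,\qquad\varrho(t)\le3t^r .$$

(b) *Let $F:[0,1]^d\to[0,1]^d$ be any $(1-\alpha)$-contraction in the maximum norm, with fixed point $y^*$. Then*

$$Sx=W\big(y-\tau L(y-Fy)\big),\qquad y=W^{-1}P_Qx,$$

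*is a $(1-\tau/8)$-contraction of $[0,1]^d$ in the norm (3.4), with fixed point $Wy^*$.*

*Proof.* Put $\theta=\kappa/d$ and $\Lambda=\lceil6d/(\theta\alpha)\rceil$. Choose an integer $q\ge d$, and then a power $\nu<1$ of $1/2$ with $\nu^s$ rational, so that

$$(1-\alpha)^{q-1}\le\frac1{2d\Lambda^d},\qquad\nu^{2-s}\le\frac1{2d\Lambda^d},\qquad\nu\le q^{-r/(s-r)}. \tag{3.5}$$

Let $L=\operatorname{diag}(\lambda_1,\ldots,\lambda_d)$ with $\lambda_j=\Lambda^j\nu^{-js}$, and let $G=2d\lambda_d$. Choose a power $\tau$ of $1/2$ with $\tau^{s-1}\le1/(4qG^s)$. All these numbers can be chosen with polynomially many digits.

**Proof of (a).** We have $M_k(w)\le|w|$, which gives the first assertion. Also $|w_k|\le M_k(w)\le|w_k|+\nu|w|$, and hence

$$0\le M_k(w)^s-|w_k|^s\le2\nu|w|^s. \tag{3.6}$$

On the Euclidean unit ball, away from $0$, the Hessian of $|\cdot|^s$ is at least $s(s-1)I$. The other terms of $\Phi$ are convex. So, if $\|x\|=\|y\|=1$,

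$$\Phi\Big(\frac{x+y}2\Big)\le1-\frac{s(s-1)}8|x-y|^2 .$$

Taking $s$th roots and using $|x-y|\ge\|x-y\|/(1+\kappa)$ gives the bound for $\delta$.

Write $\Gamma(x,y)=\frac12(\Phi(x+y)+\Phi(x-y))-\Phi(x)$. Lemma 2.2 gives, for all $x$ and $y$,

$$\Gamma(x,y)\le q|y|^s. \tag{3.7}$$

For $|x|,|y|\le1$, we can instead combine (3.6) with the Euclidean case of that lemma. This gives

$$\Gamma(x,y)\le|y|^s+\theta d\,(|y|^s+8\nu)\le2|y|^s+\nu. \tag{3.8}$$

If $|y|\le q^{-1/(s-r)}$, then (3.7) is at most $|y|^r$. Otherwise $\nu\le|y|^r$ by (3.5), and (3.8) is at most $3|y|^r$. Consequently, for $\|x\|=1$ and $\|y\|\le t\le1$,

$$\tfrac12(\|x+y\|+\|x-y\|)\le(1+3t^r)^{1/s}\le1+3t^r .$$

For $t\ge1$ the bound on $\varrho$ is trivial.

**Proof of (b).** Since $\tau\lambda_j\le1$, the range of $S$ lies in $Q\subset[0,1]^d$. Clearly $S$ fixes $Wy^*$. The norm is increasing in each $|w_j|$, so $P_Q$ is nonexpansive. It is therefore enough to compare two distinct points of $Q$.

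Write their difference as $w=Wy$. The difference of their images is $w-\tau g$, where

$$g_j=\lambda_j\nu^j(y_j-v_j),\qquad|v_j|\le(1-\alpha)\|y\|_\infty .$$

The required estimate is homogeneous in $(y,v)$, so we may assume that $\|y\|_\infty=1$. Fix $m$ with $|y_m|=1$.

Put $Y_k=\|(y_1,\ldots,y_k)\|_q$. Then $M_k(w)=\nu^kY_k$ and $Y_k\le d^{1/q}\le2$. The derivative $\partial_j\Phi(w)$ has the sign of $y_j$. Hence

$$\langle\nabla\Phi(w),g\rangle\ge s\sum_j\pi_j\,(|y_j|-1+\alpha), \tag{3.9}$$

where $\pi_j=\lambda_j\nu^j|\partial_j\Phi(w)|/s$. Differentiating (3.4), we find

$$\pi_j=\Lambda^j\Big[|y_j|^{s-1}\Big(\frac{|w_j|}{|w|}\Big)^{2-s}+\theta\sum_{k\ge j}\nu^{(k-j)s}Y_k^{s-1}\Big(\frac{|y_j|}{Y_k}\Big)^{q-1}\Big].$$

Terms with $Y_k=0$ are read as zero. We estimate the sum in (3.9) in three parts.

For $j=m$, keep only the term $k=m$. Since $1\le Y_m^q\le d$, we get $\pi_m\ge\theta\Lambda^m/d$. This index contributes at least $\alpha\theta\Lambda^m/d\ge6\Lambda^{m-1}$.

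For $j<m$, we use $\pi_j\le2\Lambda^j$. These indices together contribute at least $-4\Lambda^{m-1}$.

For $j>m$, the contribution can be negative only if $|y_j|<1-\alpha$. In that case $|w_j|/|w|\le\nu$, and $Y_k\ge1$ for all $k\ge j$. By (3.5),

$$\pi_j\le\Lambda^d\big(\nu^{2-s}+(1-\alpha)^{q-1}\big)\le1/d .$$

These indices together contribute at least $-1$.

It follows that $\langle\nabla\Phi(w),g\rangle\ge1$. Moreover, $|g|\le G$ and $\Phi(w)\le2$. By convexity and (3.7),

$$\Phi(w-\tau g)\le\Phi(w)-\tau\langle\nabla\Phi(w),g\rangle+2\Gamma(w,\tau g)\le\Phi(w)-\tau+2q(\tau G)^s\le\Big(1-\frac\tau4\Big)\Phi(w).$$

Taking $s$th roots proves (b). □

**Corollary 3.4.** *Fix $r$, $s$ and $\kappa$ as in Theorem 3.3. Suppose that $\varepsilon$-fixed points of contractions of $[0,1]^d$, in those norms (3.4) that satisfy Theorem 3.3(a), can be found in time polynomial in $d$, $\log(1/\varepsilon)$ and the length of the parameters. Then the fixed point of a maximum-norm $(1-\alpha)$-contraction of $[0,1]^d$ can be approximated within $\varepsilon$ in time polynomial in $d$, $\log(1/\varepsilon)$ and $\log(1/\alpha)$. In particular, simple stochastic games can be solved in polynomial time.*

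*Proof.* We may decrease $\alpha$ to a power of $1/2$. Each evaluation of $S$ uses one evaluation of $F$. If $x$ is an $(\varepsilon\tau\nu^d/8)$-fixed point of $S$, then $\|x-Wy^*\|\le\varepsilon\nu^d$. Hence $\|W^{-1}x-y^*\|_\infty\le\varepsilon$. Simple stochastic games reduce to this problem with $\log(1/\alpha)$ and $\log(1/\varepsilon)$ polynomial in the size of the game; see [4] and [10, Section 1]. □

**Remark 3.** The power types in Theorem 3.3(a) are those of $\ell_r$, a norm covered by Theorem A. An extension of Theorem A that used only these moduli would therefore also settle the maximum-norm problem.

**Remark 4.** The following questions are not settled here.

(1) The norm in Theorem 3.1 is chosen after the algorithm has been fixed. We have no lower bound for randomized algorithms.

(2) Theorem 3.1 counts calls to the norm. It gives no bound on the number of evaluations of $S$ alone when the norm is completely known, which is the setting of the question about general norms in [10].

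(3) The mappings in Theorem 3.1 are $(1+\kappa)$-Lipschitz and contract towards their fixed point, but they need not be nonexpansive. We have no unconditional superpolynomial bound for nonexpansive mappings.
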